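# Evaluating deployed adaptive interventions in hybrid SMART-MRT designs with finite carryover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid SMART-MRT randomizes human-delivered components on a slow timescale and digital prompts on a fast one. Existing estimands for this design leave earlier prompts at their randomization distribution. We study the mean outcome when a prompting rule is followed throughout, so that it also changes who becomes a non-responder. We assume bounded outcomes, a fixed transition time, and that departures from the rule wash out after a known number of decision points. Suppose that each event that triggers non-response involves at most $w$ prompts, and that each randomized prompt agrees with the rule with probability at least $p$. If non-responders can be randomized to continue their initial treatment, the mean outcome is estimable, uniformly in the horizon and up to logarithms, at rate $n^{-\theta/2}$ with $\theta=\min\{1,p^w/(1-p^w)\}$. For every criterion that counts local patterns of flagged outcomes, this exponent is optimal, and no design beats the exponent of 1:1 randomization uniformly over prompt schedules. Without the continuation arm, the worst-case sample size for these criteria is exponential in the horizon. The main tool is a new mixture representation for the probability that a random set is independent in a hypergraph.

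## 1. Introduction

An adaptive intervention specifies how treatment should change as information about a person accumulates. Slow decisions, such as offering a coach to someone who has not improved, are studied with the sequential multiple assignment randomized trial (SMART; Murphy, 2005). Fast decisions, such as which prompt to send today, are studied with the micro-randomized trial (MRT; Klasnja et al., 2015). The first informs a dynamic treatment regime (DTR) and the second a just-in-time adaptive intervention (JITAI). The hybrid SMART-MRT runs both experiments on the same participants, with the aim of combining a DTR and a JITAI (Nahum-Shani et al., 2022).

The quantity that ultimately matters is the mean outcome when the two are deployed together. It is hard to estimate even if each prompt has only a momentary effect. Prompts change the proximal outcomes, these determine response status, and response status determines a lasting change of treatment. Every Stage 1 prompt can therefore affect every Stage 2 outcome. With $m$ prompts randomized 1:1, only a fraction $2^{-m}$ of participants follow a given JITAI through Stage 1.

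### 1.1 The M-Bridge Study and Existing Analyses

In M-Bridge, college students received randomized prompts to report their drinking. One report of heavy drinking made a student a non-responder, and every non-responder was assigned one of two bridging strategies (Patrick et al., 2020). Motivated by this study, Li, Nahum-Shani and Dempsey (2026) define and estimate four interaction and main effects for hybrid designs. Like the excursion effects of Boruvka et al. (2018), these fix at most the current prompt. Response status keeps the distribution that it had in the trial.

Methods for evaluating a whole JITAI control the growth of inverse probability weights in two main ways. One is to assume Markov dynamics (Liao, Klasnja and Murphy, 2021; Kallus and Uehara, 2022) or a mixing hidden state (Hu and Wager, 2023). The other is to move the target rule toward the trial's randomization (Wolf, Mitra and Ertefaie, 2026).

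The closest mathematical work concerns lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). There, each bit of a random string is revealed independently with probability $q$, and the target is the probability of the zero string. Polyanskiy, Suresh and Wu (2017) showed that the dimension-free rate is $n^{-\min\{1,q/(1-q)\}/2}$ up to logarithms; see also De, O'Donnell and Servedio (2017). Estimating the deployed response rate is exactly this problem when prompts have no carryover and one bad outcome defines non-response. With carryover, or with a criterion such as two bad days in a week, the relevant events share prompts and are no longer revealed independently.

Three questions remain:

1. Can a hybrid trial evaluate the deployed intervention with a sample size that does not grow with its length?
2. How does the best rate depend on the carryover and the response criterion?
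3. Which designs attain that rate?

### 1.2 Our Contributions

We answer these questions for bounded outcomes, a fixed transition time and a known washout period. We assume no Markov property, mixing or stationarity.

First, we prove that any family of overlapping events, each requiring at most $w$ independent coins to succeed, behaves under random thinning like a random number of disjoint such events (Theorem 1). To our knowledge this is new. It strengthens a monotonicity theorem of Friedgut, Kahn and Shikhelman (2013), and it reduces our dependent erasures exactly to independent ones.

Second, we construct estimators whose error does not depend on the horizon (Theorem 2). The exponent is set by the number $w$ of prompts behind one triggering event. Requiring several triggering events costs only logarithmic factors when their overlap is bounded.

Third, we prove that this exponent is optimal for each criterion that counts local patterns of flags. We also show that no design improves on the exponent of 1:1 micro-randomization in the worst case over prompt schedules (Theorem 3).

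Fourth, we show that one design feature is decisive for these criteria. If all non-responders change treatment, the deployed mean can require exponentially many participants (Proposition 4). Letting a fixed fraction continue their initial treatment removes the dependence on the horizon.

Section 2 introduces the design and estimands. Section 3 develops the estimators. Section 4 gives the lower bounds, Section 5 draws implications for design, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Study Design and Notation

We observe $n$ independent and identically distributed participants, and write $\mathbb P_n$ for the sample mean. Each contributes

$$X_0,\quad \underbrace{Z_1,\ (X_t,A_t,Y_{t+1})_{1\le t\le m}}_{\text{Stage 1}},\quad \underbrace{Z_2,\ (X_t,A_t,Y_{t+1})_{m<t\le T}}_{\text{Stage 2}}.$$

Here $X_t$ denotes covariates, $A_t\in\{0,1\}$ is the prompt, and $Y_{t+1}\in[0,1]$ is the proximal outcome. The slow treatments are $Z_1\in\{-1,1\}$ and $Z_2\in\{-1,0,1\}$. The value $Z_2=0$ means continuing the initial treatment, and $\pm1$ are rescue options. Let $H_t$ be the history before $A_t$, and $H^*$ the history before $Z_2$. The randomization probabilities $P(Z_1\mid X_0)$, $p_t(a\mid H_t)$ and $P(Z_2\mid H^*)$ are known and constitute the *design*.

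A *response criterion* consists of an integer $k\ge1$ and a finite ordered list of *triggers*. Trigger $i$ has a nonempty set $U_i\subseteq\{1,\dots,m\}$, and it fires when $(Y_{t+1})_{t\in U_i}$ lies in a specified measurable set. A participant is a responder, $R=1$, if fewer than $k$ triggers fire.

*Pattern criteria* are an important special case. Call $t$ *flagged* if $Y_{t+1}\ge y_0$, for a fixed $y_0\in(0,1]$. Fix a finite nonempty collection of finite integer sets, called patterns, each with minimum $0$ and none containing a translate of another. Each translate of a pattern inside $\{1,\dots,m\}$ is a trigger, which fires when all its points are flagged. Examples are any flag, at least $k$ flags, three consecutive flags, and two flags within seven decision points.

### 2.2 Potential outcomes and deployed regimes

Let $Y_{t+1}(\bar z,\bar a_t)$ and $H_t(\bar z,\bar a_{t-1})$ be the potential outcome and history under slow treatments $\bar z=(z_1,z_2)$ and prompts $\bar a_t=(a_1,\dots,a_t)$. In Stage 1 they do not depend on $z_2$. Let $\omega$ collect $X_0$ and all of a participant's potential covariates and outcomes.

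A JITAI $\pi=(\pi_t)$ maps each history to a prompt. Write $Y_{t+1}(z_1,z_2,\pi)$ for the outcome when every prompt follows $\pi$. Let $\mathcal E=\mathcal E(z_1,\pi)$ be the set of triggers that then fire, and put $R(z_1,\pi)=1\{|\mathcal E|<k\}$.

The embedded DTR $d=(z_1,z_2)\in\{-1,1\}^2$ starts with $z_1$, continues for responders, and gives $z_2$ to non-responders. For $t>m$,

$$Y_{t+1}(d,\pi)=R(z_1,\pi)\,Y_{t+1}(z_1,0,\pi)+\{1-R(z_1,\pi)\}\,Y_{t+1}(z_1,z_2,\pi).\tag{1}$$

### 2.3 Causal Estimands

We consider three estimands.

**(D.V)** (**D**eployed **v**alue) The mean Stage 2 outcome under the combined intervention:
$$V(d,\pi)=\frac1{T-m}\sum_{t>m}\mathbb E\,Y_{t+1}(d,\pi).$$

**(D.R)** (**D**eployed **r**esponse rate) $\rho(z_1,\pi)=\mathbb E\,R(z_1,\pi)$.

**(D.C)** (**D**eployed **c**ontrast of rescue options) $V((z_1,1),\pi)-V((z_1,-1),\pi)$.

Throughout, observed variables equal their potential values at the assigned treatments. Each assignment is drawn from the design, independently of $\omega$ given the observed history.

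**Assumption 1** (Positivity). For some $p,\varepsilon\in(0,1)$, almost surely:

- $p_t(\pi_t(H_t)\mid H_t)\ge p$ for every $t$;
- $P(Z_1=z\mid X_0)\ge\varepsilon$ for $z=\pm1$;
- $P(Z_2=z\mid H^*)\ge\varepsilon$ for $z=\pm1$ whenever $R=0$.

The design has a *continuation arm* if $P(Z_2=0\mid H^*)\ge\varepsilon$ for responders and non-responders alike. It is *restricted* if this probability is zero for non-responders. Responders never need to be re-randomized.

## 3. Estimation and Inference

### 3.1 Modeling Assumptions

Fix a known integer $\ell\ge1$, and let $B_t=\{s\ge1:t-\ell<s\le t\}$.

**Assumption 2** (Washout). For all $\bar z$, $t$ and $\bar a_t$, if $a_s=\pi_s(H_s(\bar z,\bar a_{s-1}))$ for every $s\in B_t$, then $Y_{t+1}(\bar z,\bar a_t)=Y_{t+1}(\bar z,\pi)$.

Let $\mathcal P_\ell$ be the set of laws of $\omega$ under which $Y_{t+1}(\bar z,\bar a_t)$ depends on the prompts only through $(a_s)_{s\in B_t}$. This is the finite carryover model used for switchback experiments (Bojinov, Simchi-Levi and Zhao, 2023). On $\mathcal P_\ell$, Assumption 2 holds for every JITAI that uses only time, slow treatments and covariates unaffected by prompts. Serial dependence and heterogeneity between participants are unrestricted, and slow treatments may have permanent effects.

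The *window* of trigger $i$ is $e_i=\bigcup_{t\in U_i}B_t$. We write $e_I=\bigcup_{i\in I}e_i$. The *width* $w$ is the largest size of a window, and the *overlap* $\Lambda$ is the largest number of triggers whose windows share a point. Upper bounds for $w$ and $\Lambda$ may be used in this section. For a pattern criterion, both are constant once $m$ is large, and we use those values. Put

$$q=p^w,\qquad b=\frac{1-q}{q},\qquad \theta=\min\{1,1/b\}.$$

**Example.** "At least $k$ flags" has $w=\ell$ for every $k$. "Three consecutive flags" has $w=\ell+2$.

### 3.2 A Mixture Representation

An *$x$-random set* contains each point independently with probability $x$. For a family $\mathcal E$ of triggers and a set $M$, let $\mathcal E[M]=\{i\in\mathcal E:e_i\subseteq M\}$. The probability that an $x$-random set contains no window of $\mathcal E$ is

$$Q_{\mathcal E}(x)=\sum_{I\subseteq\mathcal E}(-1)^{|I|}x^{|e_I|}.$$

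For $j$ disjoint windows of size $w$, this equals $(1-x^w)^j$. Every other family gives a mixture of these polynomials.

**Theorem 1.** *Let $(e_i)_{i\in\mathcal E}$ be any finite family of nonempty sets of size at most $w$.*

1. *There is a unique probability distribution $\kappa_{\mathcal E}$ on $\{0,1,2,\dots\}$ such that*
$$Q_{\mathcal E}(x)=\sum_{j\ge0}\kappa_{\mathcal E}(j)(1-x^w)^j,\qquad 0\le x\le1.$$
2. *We have $\kappa_\emptyset(0)=1$. If the family has $\nu$ pairwise disjoint members, then $\kappa_{\mathcal E}(j)=0$ for $j<\nu$.*
3. *Let $M$ be $p$-random and, given $M$, draw $N$ from $\kappa_{\mathcal E[M]}$. Then $N$ has the law of $\mathrm{Bin}(K,p^w)$ with $K\sim\kappa_{\mathcal E}$.*

For instance, the windows $\{1,2\}$ and $\{2,3\}$ give
$$1-2x^2+x^3=\tfrac12u+\tfrac38u^2+\tfrac1{16}u^3+\cdots,\qquad u=1-x^2.$$
In general, if $Q_{\mathcal E}(x)=\sum_rc_rx^r$, then $\kappa_{\mathcal E}(j)=(-1)^j\sum_rc_r\binom{r/w}{j}$.

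Friedgut, Kahn and Shikhelman (2013, Theorem 2.1), crediting Riordan, showed that $\{1-Q_{\mathcal E}(x)\}/x^w$ is decreasing. That follows from convexity of $Q_{\mathcal E}$ in $x^w$, whereas part 1 gives the sign of every derivative. Part 3 is the statistical consequence. From $\mathcal E[M]$ alone we can simulate a binomial thinning of a count $K$ that is zero exactly when $\mathcal E$ is empty.

### 3.3 Estimation and Inference

**Step 1: Finding triggers that would fire under deployment.** We equalize the agreement probabilities by rejection sampling. Draw independent uniform variables $\xi_t$ on $[0,1]$ and set

$$M=\{t:\ A_t=\pi_t(H_t),\ \ \xi_t\le p/p_t(\pi_t(H_t)\mid H_t)\}.$$

Let $\mathcal F$ be the set of triggers that fired in the trial and whose windows lie in $M$. By Assumption 2, $\mathcal F=\mathcal E(Z_1,\pi)[M]$.

**Step 2: Estimating non-response.** Call the problem *regular* if $q>1/2$, or if $q=1/2$ and $k=1$. In the regular case, take the population recovery weights $g(N)=(-b)^N$ of Dvir et al. (2012). Otherwise, put $\lambda=1+(\theta/2)\log n$ and define $g$ by

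$$\sum_{N\ge0}g(N)x^N=\frac{1-\Phi_{\lambda/q}(x)/\Phi_{\lambda/q}(-1/b)}{1+bx},\qquad \Phi_\alpha(x)=(1-x)^{2k+2}\exp\Big(-\alpha\frac{1+x}{1-x}\Big).\tag{2}$$

In both cases let $G(\mathcal F)=\sum_j\kappa_{\mathcal F}(j)g(j)$.

For a function $\varphi$ of trigger families and a set $B$ of decision points, define
$$\varphi^B(\mathcal F)=\mathbb E_{B'}\,\varphi(\{i\in\mathcal F:e_i\cap B'=\emptyset\}),$$
where $B'$ is a $(1-p)$-random subset of $B$. For $I\subseteq\mathcal F$, let $\mathcal F_{<I}$ contain the members of $\mathcal F\setminus I$ that precede the last member of $I$, with $\mathcal F_{<\emptyset}=\emptyset$. Our estimate of a participant's non-response indicator under deployment is

$$\psi(\mathcal F)=\sum_{I\subseteq\mathcal F,\ |I|=k-1}p^{-|e_I|}\big\{G^{e_I}(\mathcal F_{<I})-G^{e_I}(\mathcal F\setminus I)\big\}.\tag{3}$$

For $k=1$ this is $G(\emptyset)-G(\mathcal F)$.

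**Step 3: Combining with the SMART weights.** With $0/0=0$, let

$$W_1^S=\frac{1\{Z_1=z_1\}}{P(Z_1=z_1\mid X_0)},\qquad W_2^S(z)=\frac{1\{Z_2=z\}}{P(Z_2=z\mid H^*)},\qquad W_t^M=\frac{1\{B_t\subseteq M\}}{p^{|B_t|}}.$$

Put $\psi_t=\psi^{B_t}(\mathcal F)$. The estimators are $\hat\rho=\mathbb P_n[W_1^S\{1-\psi(\mathcal F)\}]$ and

$$\hat V(d,\pi)=\mathbb P_n\Big[\frac{W_1^S}{T-m}\sum_{t>m}W_t^MY_{t+1}\big\{W_2^S(0)(1-\psi_t)+W_2^S(z_2)\psi_t\big\}\Big].\tag{4}$$

We estimate (D.C) by the corresponding difference.

For $x\ge1$, let $r(x)=x^{-1/2}$ in the regular case and $r(x)=x^{-\theta/2}(1+\log x)^k$ otherwise.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $(p,\varepsilon,\ell,w,k)$ and, if $k\ge2$, on $\Lambda$, such that the following hold for all $n$ and all $T>m$.*

1. *The estimators of (D.R) and (D.C) have root mean squared error at most $Cr(n)$.*
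2. *If the design has a continuation arm, so does $\hat V(d,\pi)$.*
3. *Suppose that the design has a continuation arm and both assumptions hold for every $\pi$ in a finite class $\Pi$. Let $\delta\in(0,1)$ satisfy $L=\log(8|\Pi|/\delta)\le n$, and replace $n$ by $n/L$ in $\lambda$. Then, with probability at least $1-\delta$,*
$$\max_{d,\ \pi\in\Pi}|\hat V(d,\pi)-V(d,\pi)|\le Cr(n/L).$$

*In the regular case, the estimators in parts 1 and 2 are unbiased.*

On the event in part 3, the pair $(d,\pi)$ with the best estimated value is within $2Cr(n/L)$ of the best pair.

**Remark 1** (Bounded weights). When $k=1$ and $q\ge1/2$, we have $G(\mathcal F)=Q_{\mathcal F}(1/p)$. This is inclusion-exclusion with inverse probability weights. Its terms can be as large as $p^{-m}$, but Theorem 1 shows that their sum lies in $[-1,1]$. For the criterion "any flag" with $\ell=1$ and 1:1 randomization, it equals $(-1)^N$, where $N$ counts the flags raised when the prompt agreed with $\pi$.

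**Remark 2** (Eligibility). If a participant is ineligible at time $t$ and $\pi$ respects this, the agreement probability is one, so Assumption 1 holds at that time. If eligibility depends on earlier prompts, Assumption 2 must also cover the resulting feedback.

## 4. Limits of Hybrid Designs

In this section, fix $\ell$, a pattern criterion of width $w$, and a DTR $d$. A *schedule* $a^*\in\{0,1\}^T$ is the JITAI $\pi_t\equiv a_t^*$. Assumption 2 holds on $\mathcal P_\ell$ for every schedule. For a given design, the minimax error is

$$\mathfrak R_n(a^*)=\inf_{\tilde V}\ \sup_{\mathcal P_\ell}\ \big[\mathbb E\{\tilde V-V(d,a^*)\}^2\big]^{1/2}.$$

**Theorem 3.** *Consider either of two settings.*

1. *Prompts are independent Bernoulli$(p)$ variables, the slow randomization is arbitrary, $q=p^w$, and $\mathfrak R_n=\mathfrak R_n(1,\dots,1)$.*
2. *The design is arbitrary, $q=2^{-w}$, and $\mathfrak R_n=\max_{a^*}\mathfrak R_n(a^*)$.*

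*There are positive constants $c,C$, depending only on $q$, $\ell$ and the criterion, such that $\mathfrak R_n\ge cn^{-1/2}$. If $q<1/2$, $n\ge C$ and $m\ge C(\log n)^6$, then*

$$\mathfrak R_n\ge c\,n^{-q/\{2(1-q)\}}(\log n)^{-8}.$$

Theorems 2 and 3 determine the minimax exponent for every pattern criterion. In setting 1, with $k=1$, Assumption 1 and a continuation arm, root-$n$ estimation uniformly in the horizon is possible if and only if $p^w\ge1/2$.

Setting 2 includes blocked designs and designs that adapt to a participant's own history. None has a better worst-case exponent than $\theta=1/(2^w-1)$. A 1:1 design with a continuation arm attains this exponent for every schedule.

The continuation arm cannot be omitted.

**Proposition 4.** *There are positive constants $c,C$, depending only on the pattern criterion, with the following property. For $m\ge C$ and any restricted design, there are a schedule $a^*$ and two laws in $\mathcal P_1$ such that:*

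1. *$V(d,a^*)$ is $0$ under one law and $1$ under the other, while the opposite schedule has value $1/2$ under both;*
2. *the total variation distance between the two laws of the trial data is at most $Cne^{-cm}$, and at most $n2^{-m}$ for the criterion "any flag".*

*Hence $\mathfrak R_n(a^*)^2\ge(1-Cne^{-cm})/4$. Under 1:1 micro-randomization this holds for every schedule, and the four estimands of Li, Nahum-Shani and Dempsey (2026) coincide under the two laws.*

## 5. Implications for Studies Like M-Bridge

Table 1 evaluates the results for several criteria, in a design with a continuation arm.

**Table 1.** Minimax rates over all horizons, up to logarithms.

| Non-response criterion | $\ell$ | $w$ | Rate at $p=1/2$ | Root-$n$ threshold for $p$ |
|---|---|---|---|---|
| At least $k$ flags | 1 | 1 | $n^{-1/2}$ | 0.500 |
| At least $k$ flags | 2 | 2 | $n^{-1/6}$ | 0.707 |
| Two flags within seven points | 1 | 2 | $n^{-1/6}$ | 0.707 |
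| Two consecutive flags | 2 | 3 | $n^{-1/14}$ | 0.794 |
| Two flags within seven points | 2 | 4 | $n^{-1/30}$ | 0.841 |

Under washout, a restricted trial can already estimate how many people a deployed JITAI would send to rescue, and which rescue option would serve them better. A horizon-free guarantee for comparing JITAIs on the Stage 2 outcome requires that some non-responders continue without rescue.

For wide criteria, the worst-case rates under 1:1 randomization are very slow. An investigator with a leading candidate JITAI can instead follow it with a fixed probability above $2^{-1/w}$. The trial then still randomizes at every decision point and estimates the candidate's value at the root-$n$ rate.

M-Bridge itself had four decision points and ended monitoring at the first flag. Our theorems concern longer studies with the fixed transition time used in the general framework of Li, Nahum-Shani and Dempsey (2026). We do not reanalyze its data.

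## 6. Discussion

Response classification turns short-lived effects of prompts into lasting ones. With a known washout period and a continuation arm, this does not force the sample size to grow with the horizon. For pattern criteria, the exponent is determined exactly by the chance $p^w$ that the prompts behind one widest trigger agree with the target rule.

There are several limitations. Assumption 2 excludes cumulative habituation to prompts, and it can fail for rules that feed earlier outcomes back into later prompts. The constants depend on $k$, so the guarantees do not cover thresholds that grow with the horizon. In the nonregular case, the upper and lower bounds differ by logarithmic factors. Finally, a continuation arm withholds rescue from some non-responders, which will not always be acceptable.

## Appendix A. Proof of Theorem 1

Let $\mathcal Q$ be the set of polynomials $Q_{\mathcal G}$ for all finite families $\mathcal G$ of sets of size at most $w$. Here we allow an empty member, which gives $Q_{\mathcal G}=0$. Let $\mathcal C_j$ consist of the finite nonnegative combinations of polynomials $x^rQ(x)$ with $Q\in\mathcal Q$ and integer $0\le r\le jw$. Every element of $\mathcal C_j$ is nonnegative on $[0,1]$.

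We first show that
$$-xQ'(x)\in\mathcal C_1\quad\text{for every }Q\in\mathcal Q.\tag{5}$$

Let $Q$ belong to an ordered family $(e_i)$, and let $S$ be $x$-random. Call $v$ pivotal if $S$ contains a member of the family but $S\setminus\{v\}$ contains none. The Margulis-Russo formula, obtained by differentiating in each coordinate's probability, states that
$$-xQ'(x)=\sum_vP(v\text{ is pivotal});$$
see Friedgut, Kahn and Shikhelman (2013, Lemma 3.1).

Partition the event that $v$ is pivotal according to the first member $e_i$ contained in $S$. Necessarily $v\in e_i$. The corresponding part is the event that $S$ contains $e_i$ and contains no $e_h$ for which $h<i$ or $v\notin e_h$. Its probability is $x^{|e_i|}Q_{\mathcal G}(x)$, where
$$\mathcal G=\{e_h\setminus e_i:\ h<i\text{ or }v\notin e_h\}.$$
These sets have size at most $w$, which proves (5).

For $0\le r\le jw$ and $Q\in\mathcal Q$, it follows that
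$$\Big(jw-x\frac{d}{dx}\Big)\{x^rQ(x)\}=(jw-r)x^rQ(x)+x^r\{-xQ'(x)\}\in\mathcal C_{j+1}.$$
Define $Q^{[0]}=Q_{\mathcal E}$ and $Q^{[j+1]}=(jw-x\,d/dx)Q^{[j]}$. By induction, $Q^{[j]}\in\mathcal C_j$.

Put $u=1-x^w$, so that $d/du=-w^{-1}x^{1-w}\,d/dx$. A second induction gives
$$\frac{d^j}{du^j}Q_{\mathcal E}\big((1-u)^{1/w}\big)=w^{-j}x^{-jw}Q^{[j]}(x).$$
The function $Q_{\mathcal E}((1-u)^{1/w})$ is analytic in $|u|<1$. Its Taylor coefficients at zero are therefore
$$\kappa_{\mathcal E}(j)=\frac{Q^{[j]}(1)}{w^jj!}\ge0.$$
Letting $u\uparrow1$ shows, by monotone convergence, that they sum to $Q_{\mathcal E}(0)=1$. Uniqueness of Taylor coefficients completes part 1.

For part 2, $Q_\emptyset=1$. If there are $\nu$ disjoint members, independence gives $Q_{\mathcal E}(x)\le(1-x^w)^\nu$. Thus $\kappa_{\mathcal E}(j)u^j\le u^\nu$ on $(0,1]$, which forces $\kappa_{\mathcal E}(j)=0$ for $j<\nu$.

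For part 3, the intersection of independent $p$-random and $x$-random sets is $px$-random. Hence, for $u=1-x^w\in[0,1]$,
$$\mathbb E\,u^N=\mathbb E\,Q_{\mathcal E[M]}(x)=Q_{\mathcal E}(px)=\sum_j\kappa_{\mathcal E}(j)(1-p^w+p^wu)^j.$$
This is the generating function of $\mathrm{Bin}(K,p^w)$. ∎

## Appendix B. Proof of Theorem 2

Constants depend only on the quantities listed in the theorem.

### B.1 The weights

**Lemma 5.** *For $q\le1/2$ and $\lambda\ge1$, the weights (2) satisfy, for all integers $N,K\ge0$,*
$$|g(N)|\le\frac{C\lambda e^{\lambda(b-1)}}{(1+N/\lambda)^k},\qquad \big|\mathbb E\,g(\mathrm{Bin}(K,q))-1\{K=0\}\big|\le\frac{Ce^{-\lambda}}{(1+K/\lambda)^k}.$$

*Proof.* Suppose that $F$ is analytic in the unit disc, with $|F|\le A$ and $|F^{(k)}|\le A\lambda^k$. By Cauchy's estimate, its $N$th coefficient is at most $A$ in modulus, and at most $A\lambda^k(N-k)!/N!$ for $N\ge k$. It is therefore at most $CA(1+N/\lambda)^{-k}$. We apply this fact twice.

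On the closed disc with $1$ removed, $(1+x)/(1-x)$ has nonnegative real part. Each differentiation of $\Phi_\alpha$ lowers the power of $1-x$ by at most two and adds at most one factor $\alpha$. So $|\Phi_\alpha^{(j)}|\le C\alpha^j$ there, for $j\le k+1$ and $\alpha\ge1$.

Write $\Phi=\Phi_{\lambda/q}$ and $x_0=-1/b\in[-1,0)$. Then $\Phi(x_0)=(1-q)^{-2k-2}e^{-\lambda(b-1)}$. The series in (2) equals
$$\hat g(x)=-\frac1{b\Phi(x_0)}\int_0^1\Phi'(x_0+s(x-x_0))\,ds.$$
Thus $|\hat g^{(j)}|\le C\lambda^{j+1}e^{\lambda(b-1)}$ for $j\le k$, and the first bound follows.

Next put $x=qz/\{1-(1-q)z\}$. Then
$$1+bx=\frac1{1-(1-q)z},\qquad 1-x=\frac{1-z}{1-(1-q)z},\qquad\frac{1+x}{1-x}=1-q+q\,\frac{1+z}{1-z}.$$
Summing the negative binomial series gives, for $|z|<1$,
$$\sum_{K\ge0}z^K\,\mathbb E\,g(\mathrm{Bin}(K,q))=\frac{\hat g(x)}{1-(1-q)z}=1-e^{-\lambda}\Big(\frac{1-q}{1-(1-q)z}\Big)^{2k+2}\Phi_\lambda(z).$$
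For $0\le j\le k$, the $j$th derivative of the subtracted term is bounded by $Ce^{-\lambda}\lambda^j$. This gives the second bound. ∎

### B.2 The non-response estimate

**Lemma 6.** *We have $\psi(\mathcal F)=0$ whenever $|\mathcal F|<k$. For a fixed family $\mathcal E$ and a $p$-random set $M$, put $\bar\psi(\mathcal E)=\mathbb E\,\psi(\mathcal E[M])$. In the regular case, $|\psi|\le C$ and $\bar\psi(\mathcal E)=1\{|\mathcal E|\ge k\}$. Otherwise,*
$$|\psi|\le C\lambda^ke^{\lambda(b-1)},\qquad|\bar\psi(\mathcal E)-1\{|\mathcal E|\ge k\}|\le C\lambda^{k-1}e^{-\lambda}.$$

*Proof.* If $|\mathcal F|<k-1$, the sum (3) is empty. If $|\mathcal F|=k-1$, it has one term, in which both arguments are empty. This proves the first claim.

Given $B\subseteq M$, deleting a $(1-p)$-random subset of $B$ from $M$ leaves a $p$-random set. Therefore
$$\mathbb E\big[p^{-|B|}1\{B\subseteq M\}\,\varphi^B(\mathcal E[M])\big]=\mathbb E\,\varphi(\mathcal E[M]).\tag{6}$$

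Let $\gamma(\mathcal E)=\mathbb E\,G(\mathcal E[M])$. By Theorem 1(3), $\gamma(\mathcal E)=\mathbb E\,g(\mathrm{Bin}(K,q))$ with $K\sim\kappa_{\mathcal E}$. By Theorem 1(2), $K=0$ exactly when $\mathcal E=\emptyset$. Applying (6) with $B=e_I$ gives
$$\bar\psi(\mathcal E)=\sum_{I\subseteq\mathcal E,\ |I|=k-1}\{\gamma(\mathcal E_{<I})-\gamma(\mathcal E\setminus I)\}.\tag{7}$$

If $\gamma$ is replaced by the indicator of the empty family, the right side becomes
$$1\{|\mathcal E|\ge k-1\}-1\{|\mathcal E|=k-1\}=1\{|\mathcal E|\ge k\}.$$
In the regular case $\gamma$ is that indicator, because $\mathbb E(-b)^{\mathrm{Bin}(K,q)}=(1-q-qb)^K=1\{K=0\}$.

For $k=1$, (3) and (7) each have one term. The bounds then follow from $|g|\le1$ in the regular case and from Lemma 5 otherwise.

Let $k\ge2$ and $q\le1/2$. Each window meets at most $w\Lambda$ windows, counting itself. So any $j$ triggers include at least $j/(w\Lambda)$ with disjoint windows. By Theorem 1(2) and Lemma 5, a family $\mathcal G$ of size $j$ satisfies
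$$|G(\mathcal G)|\le\frac{C\lambda e^{\lambda(b-1)}}{(1+j/\lambda)^k},\qquad|\gamma(\mathcal G)-1\{\mathcal G=\emptyset\}|\le\frac{Ce^{-\lambda}}{(1+j/\lambda)^k}.$$
The first bound also holds for $G^{e_I}(\mathcal G)$, since deleting points of $e_I$ removes at most $(k-1)w\Lambda$ triggers.

For any family $\mathcal G$, at most $\binom{j+k-2}{k-2}$ subsets $I$ of size $k-1$ have $|\mathcal G_{<I}|=j$. If $|\mathcal G\setminus I|=j$, there are $\binom{j+k-1}{k-1}$ such subsets in all. The stated bounds now follow from $p^{-|e_I|}\le q^{1-k}$ and
$$\sum_{j\ge0}\binom{j+k-2}{k-2}(1+j/\lambda)^{-k}+\sup_{j\ge0}\binom{j+k-1}{k-1}(1+j/\lambda)^{-k}\le C\lambda^{k-1}.$$

Finally, if $q>1/2$, then $|g(N)|=b^N\le C(1+N)^{-k}$. The same count with $\lambda=1$ gives $|\psi|\le C$. ∎

### B.3 Bias and variance

Given $\omega$ and all variables generated before $A_t$, the event $t\in M$ has probability $p$. Hence the Stage 1 part of $M$ is $p$-random given $(\omega,Z_1)$. The Stage 2 part is $p$-random given $\omega$, all Stage 1 variables and $Z_2$.

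Consider a term of (4) containing $W_2^S(z)$. Wherever its weights are nonzero, Assumption 2 lets us replace $Y_{t+1}$ by $Y_{t+1}(z_1,z,\pi)$ and $\mathcal F$ by $\mathcal E[M]$. Condition on $\omega$ and integrate in reverse time order.

- The Stage 2 factors of $W_t^M$ integrate to one.
- The weight $W_2^S(z)$ integrates to $1\{P(Z_2=z\mid H^*)>0\}$. For $z=0$, this is one under a continuation arm. For $z=\pm1$, it is one wherever $\psi_t\ne0$, since then $|\mathcal F|\ge k$ and so $R=0$.
- By (6) with $B=B_t\cap\{1,\dots,m\}$, integrating the Stage 1 part of $M$ removes the remaining factors of $W_t^M$ and replaces $\psi_t$ by $\bar\psi(\mathcal E)$.
- The weight $W_1^S$ integrates to one.

The bracket in (4) therefore has conditional mean
$$\frac1{T-m}\sum_{t>m}\big[\{1-\bar\psi(\mathcal E)\}Y_{t+1}(z_1,0,\pi)+\bar\psi(\mathcal E)Y_{t+1}(z_1,z_2,\pi)\big].$$
By (1), the bias of $\hat V$ is at most the bias in Lemma 6. The bracket is also bounded in absolute value by $\varepsilon^{-2}p^{-\ell}(1+\sup|\psi|)$.

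The same argument applies to $\hat\rho$, which does not involve $Z_2$. It also applies to (D.C), where the terms with $W_2^S(0)$ cancel. Neither needs a continuation arm.

In the regular case, parts 1 and 2 and unbiasedness follow at once. Otherwise $\theta=1/b$, and $\lambda=1+(\theta/2)\log x$ gives
$$\lambda^{k-1}e^{-\lambda}+x^{-1/2}\lambda^ke^{\lambda(b-1)}\le Cr(x).\tag{8}$$
Taking $x=n$ bounds the sum of the bias and the standard deviation.

For part 3, Hoeffding's inequality shows that an average of $n$ independent variables in $[-A,A]$ deviates from its mean by more than $A\sqrt{2L/n}$ with probability at most $2e^{-L}$. Take a union bound over the $4|\Pi|$ pairs and, in the nonregular case, use (8) with $x=n/L$. ∎

## Appendix C. Proof of Theorem 3

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two parameter values differ by $s$, and the corresponding laws of the data are at total variation distance $\tau$, every estimator has mean squared error at least $s^2(1-\tau)/4$ under one of them. If $\mathsf H^2\le1/(4n)$ for one participant, then $\tau\le1/2$ for the sample.

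For the bound $cn^{-1/2}$, let all of a participant's Stage 2 outcomes equal one Bernoulli variable with mean $1/2\pm c'n^{-1/2}$, and let all other outcomes and covariates be constant.

Now let $q<1/2$, so that $b>1$.

### C.1 Two priors for a count

The construction follows the complex-analytic approach of Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). A tilting step handles a second observed count while keeping the horizon polylogarithmic.

**Lemma 7.** *Fix $q<1/2$ and $\eta\in(0,1)$. Let $\lambda$ be sufficiently large and $J=\lceil\lambda^6\rceil$. Given $K$, let $N\sim\mathrm{Bin}(K,q)$ and $N'-K\sim\mathrm{Bin}(J-K,\eta)$ be independent. There are distributions $\mu_\pm$ for $K$ on $\{0,\dots,J\}$ such that*
$$\mu_+(0)-\mu_-(0)=e^{-\lambda}/(2\lambda),$$
*and the resulting laws $P_\pm$ of $(N,N')$ satisfy $\mathsf H^2(P_+,P_-)\le C\lambda^{12}e^{-2\lambda b}$.*

*Proof.* **The polynomial.** Let $F(z)=\exp\{-\lambda(1+z)/(1-z)\}$. It is bounded by one on the unit disc, so its coefficients are bounded by one. Put $\sigma=1-1/\lambda$ and $D=\lceil4b\lambda^2\rceil$. Let $f(z)=\sum_{K=0}^D\Delta_Kz^K$ be $1-z$ times the Taylor polynomial of degree $D-1$ of $F(\sigma z)$. Then
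$$\Delta_0=e^{-\lambda},\qquad\sum_K\Delta_K=0,\qquad\|\Delta\|_1\le2\lambda.$$

We claim that
$$|f(z)|\le Ce^{-\lambda b}\quad\text{whenever }|z-(1-q)|\le q+\frac1{2\lambda}.\tag{9}$$
For such $z$ we have $|\sigma z|\le1-1/(2\lambda)$, so the truncation error is at most $2\lambda e^{-2\lambda b}$. With $c_0=\sigma(1-q)$, we also have $|\sigma z-c_0|\le1-c_0$. Consequently
$$\operatorname{Re}\frac{1+\sigma z}{1-\sigma z}\ge\frac{c_0}{1-c_0}\ge b-\frac C\lambda.$$
Thus $|F(\sigma z)|\le Ce^{-\lambda b}$, and (9) follows.

**The priors.** Let $\Delta^\pm$ be the positive and negative parts of $\Delta$, and let $D'=\lceil2(D+1)/q\rceil$. Define
$$\mu_\pm=\frac{\Delta^\pm}{2\lambda}+\Big(1-\frac{\|\Delta\|_1}{4\lambda}\Big)\mathrm{Unif}\{0,\dots,D'\}.$$
These are probability distributions with the stated difference at zero. The uniform component has weight at least $1/2$.

Call $j$ typical if $|j-\eta J|\le\lambda^4$. Since $K\le D'=O(\lambda^2)$, Hoeffding's inequality shows that $N'$ is atypical with probability at most $2e^{-\lambda^2}$. Let $\beta_\eta$ be the mass function of $\mathrm{Bin}(J,\eta)$. For typical $j$,
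$$P(N'=j\mid K)=\beta_\eta(j)h_j(K),\qquad h_j(K)=\prod_{l=0}^{K-1}\frac{j-l}{\eta(J-l)}.\tag{10}$$
Each factor is $1+O(\lambda^{-2})$, so $h_j(K)\ge c$ for $K\le D'$.

For $i\le D$, summing over the time of the $(i+1)$th success gives
$$\sum_{K\le D'}P\{\mathrm{Bin}(K,q)=i\}=q^{-1}P\{\mathrm{Bin}(D'+1,q)>i\}\ge\tfrac12.$$
Hence
$$P_\pm(i,j)\ge c\lambda^{-2}\beta_\eta(j)\qquad(i\le D,\ j\text{ typical}).\tag{11}$$

**The difference of the laws.** For typical $j$, we have $P_+(i,j)-P_-(i,j)=\beta_\eta(j)\delta_j(i)/(2\lambda)$, where $\delta_j(i)=0$ for $i>D$ and
$$\sum_i\delta_j(i)u^i=\sum_K\Delta_Kh_j(K)v^K,\qquad v=1-q+qu.$$

Set $\eta'=j/J$ and $\phi(\zeta)=\eta'+(1-\eta')\zeta$. Identity (10) with $\eta'$ in place of $\eta$ shows that the coefficient of $\zeta^{J-j}$ in $\phi(\zeta)^{J-K}$ is $\beta_{\eta'}(j)h_j(K)(\eta/\eta')^K$. Also $\beta_{\eta'}(j)\ge1/(J+1)$, because $j$ is the mode. For $|u|=1$, it follows that
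$$\Big|\sum_i\delta_j(i)u^i\Big|\le(J+1)\sup_{|\zeta|=1}\Big|\sum_K\Delta_K(v\eta'/\eta)^K\phi(\zeta)^{J-K}\Big|.$$

Here $\eta'/\eta=1+O(\lambda^{-2})$. There are two cases.

- If $|\zeta-1|\le\lambda^{-2}$, the last sum equals $\phi(\zeta)^Jf(z)$ with $z=v\eta'/\{\eta\phi(\zeta)\}=v+O(\lambda^{-2})$. By (9), its modulus is at most $Ce^{-\lambda b}$.
- Otherwise, $|\phi(\zeta)|^2=1-\eta'(1-\eta')|\zeta-1|^2\le1-c\lambda^{-4}$. The modulus of the sum is then at most $C\lambda e^{-c\lambda^2}\le Ce^{-\lambda b}$.

Parseval's identity gives $\sum_i\delta_j(i)^2\le C\lambda^{12}e^{-2\lambda b}$. Together with (11), this yields
$$\mathsf H^2(P_+,P_-)\le4e^{-\lambda^2}+\sum_{j\text{ typical}}\ \sum_{i\le D}\frac{\{P_+(i,j)-P_-(i,j)\}^2}{P_+(i,j)+P_-(i,j)}\le C\lambda^{12}e^{-2\lambda b}.\qquad∎$$

### C.2 Embedding in the trial

Choose a pattern $U$ whose window has size $w$, and put $\eta=(1-q)/|U|$. Define $\lambda$ by $e^{2\lambda b}=n(\log n)^{13}$. For large $n$, Lemma 7 gives
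$$\mathsf H^2(P_+,P_-)\le\frac1{4n},\qquad\mu_+(0)-\mu_-(0)\ge c\,n^{-1/(2b)}(\log n)^{-8}.\tag{12}$$

Place $J+k-1$ translates of $U$, called blocks, in Stage 1. Space them so that their windows are disjoint and have size $w$, and so that no trigger meets two blocks. This is possible when $m\ge C(\log n)^6$.

For each participant, draw $K\sim\mu_\pm$ and construct a set $S$ as follows. The last $k-1$ blocks lie entirely in $S$. Among the first $J$ blocks, $K$ chosen uniformly at random also lie entirely in $S$; call these *full*. Each remaining block is *partial*: it contributes all its points except one, chosen uniformly and independently.

Given a schedule $a^*$, let the covariates be constant and set
$$Y_{t+1}(\bar z,\bar a_t)=\begin{cases}1\{t\in S\}\,1\{a_s=a^*_s\text{ for all }s\in B_t\},&t\le m,\\1\{z_2=0\},&t>m.\end{cases}$$
These laws belong to $\mathcal P_\ell$. Under deployment of $a^*$, the flagged Stage 1 set is $S$. No proper subset of a block contains a translate of a pattern, so exactly $K+k-1$ triggers fire. Thus $V(d,a^*)=\mu_\pm(0)$.

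In setting 1, take $a^*\equiv1$. In setting 2, draw $a^*$ uniformly, independently of $S$, and put $p=1/2$. In both settings, $M=\{t:A_t=a_t^*\}$ is $p$-random and independent of $S$ and of the random numbers used for any other assignments. In setting 2, it is also independent of the random numbers used to draw the prompts. This is because $A_t$ is chosen before any variable depending on $a_t^*$ is observed. One participant's data, together with $a^*$, can therefore be generated sequentially from $M$ and the Stage 1 outcomes, without knowing the prior.

For each of the first $J$ blocks, record $M$ on its window and the observed flags in it. Everything else in $M$ and the Stage 1 outcomes is independent of these records and of $K$.

Let $\star$ be the record in which the whole window lies in $M$ and the whole block is flagged. A full block produces $\star$ with probability $q$, and otherwise produces a record with some law $\nu$. A partial block never produces $\star$.

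If $M$ misses part of the window, some point $t$ of the block has $B_t\not\subseteq M$. A partial block omits that point with probability $1/|U|$, and it then produces the same record as a full block. The law of a partial block's record can therefore be written as $\eta\nu+(1-\eta)\nu'$ for a probability distribution $\nu'$.

The records can now be generated from labels. Label a full block "1" with probability $q$ and "?" otherwise. Label a partial block "?" with probability $\eta$ and "0" otherwise. For the labels "1", "?" and "0", output $\star$, a draw from $\nu$ and a draw from $\nu'$, respectively.

Given their counts, the labels are uniformly arranged. The number labelled "1" and the number not labelled "0" have the law of $(N,N')$ in Lemma 7. By data processing and (12), the two joint laws of $a^*$ and one participant's data satisfy $\mathsf H^2\le1/(4n)$.

In setting 2, this squared distance is the average over $a^*$ of the squared distances for fixed schedules. Some fixed schedule therefore satisfies the same bound. In both settings, Le Cam's method and (12) complete the proof. ∎

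## Appendix D. Proof of Proposition 4

Take constant covariates and $Y_{t+1}=1\{a_t\ne a_t^*\}$ in Stage 1. In Stage 2, let the outcome be $1/2$ if $z_2\ne0$ and $y$ if $z_2=0$. The two laws correspond to $y=0$ and $y=1$.

Under $a^*$, everyone responds and the value is $y$. Under the opposite schedule, every Stage 1 point is flagged. For large $m$, nobody then responds and the value is $1/2$. This proves part 1.

In a restricted design, the two trials can be coupled so that their data agree unless some participant responds. Their total variation distance is thus at most $nP(R=1)$.

If $a^*$ is drawn uniformly, the Stage 1 flags are independent fair coins, as in Appendix C.2. Stage 1 contains at least $cm$ disjoint translates of a fixed pattern $U$, and each fires independently with probability $2^{-|U|}$. So the average of $P(R=1)$ over schedules is at most $Ce^{-cm}$, after adjusting the constants. For "any flag" it equals $2^{-m}$. Some schedule is at or below the average, which proves part 2. Le Cam's method gives the risk bound.

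Under 1:1 micro-randomization, the flags are independent fair coins for every schedule. In that case the mean Stage 2 outcome, with earlier prompts randomized, is $1/2+(y-1/2)P(R=1)$ for every DTR and every current prompt. The four estimands of Li, Nahum-Shani and Dempsey (2026) are contrasts of such means or of their averages, so they vanish in Stage 2 under both laws. In Stage 1 the two laws are identical. ∎
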